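# A Short Proof of the Regret Bound for Multi-User Small Base Station Association via Power Sums of Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*— Qureshi, Nika and Tekin showed that their user association algorithm MUSIC has regret $\tilde O(T^{(D_1+1)/(D_1+2)})$ with high probability, for every $D_1$ above the approximate-optimality dimension. We give a short, self-contained proof of their theorem for the unmodified algorithm. We show that the per-round gaps, raised to the power $D_1+2$, have a sum that is logarithmic in $T$. The regret bound then follows from Hölder's inequality. The proof does not truncate the context tree, decompose the regret or tune a parameter, and the only concentration result it quotes is Hoeffding's lemma. It also shows that one of the three terms in the original bound can be deleted.**

***Index Terms*— Dynamic user association, contextual bandits, combinatorial bandits, adaptive discretization, regret analysis.**

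## I. Introduction

A network of small base stations (SBSs) must repeatedly match a changing population of users to its channels. When link qualities are unknown, the matching has to be learned from acknowledgments and from contexts such as distance and carrier frequency. Qureshi, Nika and Tekin [1] treat this task as a contextual combinatorial volatile bandit. Their algorithm, MUSIC, refines a tree of context cells and plays an optimistic matching in each round.

Their main result [1, Theorem 1] bounds the regret of MUSIC in terms of the approximate-optimality dimension $\bar D$. Its proof rests on five technical lemmas, which are stated without proof as analogues of lemmas in [2]. The regret is then divided at a depth $H$ of the tree, the two parts are estimated separately, and $H$ is chosen to balance them. This paper gives a complete proof that avoids most of these steps.

### A. Contributions

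- We prove [1, Theorem 1] with the same algorithm, dimension, confidence level and logarithmic factors. No lemma of [1] or [2] is used.
- We replace the division at depth $H$ by the estimate $\sum_{t\le T}\Delta_t^{D_1+2}=O(\log(T/\delta))$, where $\Delta_t$ is the gap of round $t$. The hypothesis $D_1>\bar D$ serves only to make one series converge.
- We compare the optimum with arbitrary points of the parents of the selected cells. One inequality then shows both that the gap is small and that these parents are approximately optimal.

### B. Comparison With Related Works

The only earlier proof of the theorem that we know is the one in [1], which builds on [2]. Table I compares it with ours.

TABLE I
COMPARISON OF THE TWO PROOFS

| Step | Proof in [1] | This paper |
|---|---|---|
| Concentration | Lemma 2, with a self-normalized martingale radius | Hoeffding's lemma, with the same radius |
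| Gap and approximate optimality | Lemmas 3, 4 and 5 | One inequality |
| Selections of a node | Lemma 3, with a depth-dependent logarithm | Read off from the splitting rule |
| Dimension | Uniform packing bound (Lemma 6) | Convergence of a series |
| Summation | Cutoff, two geometric sums, tail bound, choice of cutoff | Hölder's inequality |

Balancing coarse and fine scales at a cutoff is the usual way to analyze adaptive discretization [3]–[5]. The recent integral bounds in [6] are also truncated at a horizon-dependent scale. These works concern other algorithms, which play one arm per round.

Several of our ingredients are standard. Martingale concentration within a cell, and control of an index through its parent, appear in [5, Claim 4.3 and Lemma 4.4]; see also [7]. Counting children of near-optimal nodes is used in [4], and a union bound over adaptively created nodes in [8]. Attributing a round to its shallowest selected cell comes from [1].

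Our summation is modeled on linear bandits, where one bounds the sum of squared gaps and applies the Cauchy–Schwarz inequality [9]. For trees, [10] uses Cauchy–Schwarz to bound the sum of confidence radii in terms of the size of the final partition. We are not aware of an earlier analysis of adaptive discretization that uses the exponent $D_1+2$ to remove the cutoff. The ordering argument for Corollary 1 is the familiar conversion of counts into regret [11], [12].

## II. Problem Formulation

### A. System Model

We recall the model of [1]. The SBSs have $K$ channels in total, and a set $\mathcal N_t$ of users is present in round $t$. A *base association* $a$ is a user-channel pair. It has a context $x_{t,a}$ in a compact metric space $(\mathcal X,\bar d)$. The sequence of users and contexts, for $t\ge1$, is arbitrary and fixed.

A *super association* is a matching of $K_t=\min\{K,|\mathcal N_t|\}$ base associations, and $\mathcal S_t$ is the set of these matchings. The learner sees the contexts of round $t$, selects $S_t\in\mathcal S_t$, and observes a reward for each $a\in S_t$. Given the past and $S_t$, these rewards are independent, lie in $[0,1]$, and have means $\mu(x_{t,a})$. This includes the one-bit rewards of [1].

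### B. The Regret

Define
$$
\mathrm{opt}_t=\max_{S\in\mathcal S_t}\sum_{a\in S}\mu(x_{t,a}),\qquad
\Delta_t=\mathrm{opt}_t-\sum_{a\in S_t}\mu(x_{t,a}),\qquad
R(T)=\sum_{t=1}^T\Delta_t .
$$
We assume that some round has a user. Rounds without users have no regret and no feedback, and are ignored below.

### C. Smoothness of the Expected Throughput

The function $\mu$ is unknown. It satisfies $|\mu(x)-\mu(y)|\le L\bar d(x,y)$, where $L>0$ is an input of the algorithm.

*Remark 1:* This hypothesis holds for the channel model of [1]. There, $\mu$ is a sum of two terms $\pi(d)\,\mathbb E[1-e^{-\gamma}]$ with $\gamma=Yf^{-2}d^{-\nu}$. Here $f,d\ge1$ are the frequency and distance, $Y\ge0$ is random, $\nu>0$, and $\pi$ is bounded and Lipschitz. Since $\gamma e^{-\gamma}\le1$, the partial derivatives of $e^{-\gamma}$ in $f$ and $d$ are at most $2$ and $\nu$ in absolute value.

### D. Properties of the Context Space

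*Definition 1 ([1], [7]):* The space $\mathcal X$ is *well-behaved*, with parameters $Z\in\mathbb N$, $0<\rho<1$ and $0<v_2\le1\le v_1$, if there is an infinite $Z$-ary tree with the following properties.

1. The $Z^h$ nodes $z$ of depth $h\ge0$ have distinct centers $x_z\in\mathcal X$. The cell $X_z$ consists of the points at least as close to $x_z$ as to any other center of depth $h$.
2. Each cell is the union of the cells of its children.
3. At depth $h$, the cell $X_z$ contains the closed ball of radius $v_2\rho^h/2$ about $x_z$, and lies in the closed ball of radius $v_1\rho^h/2$ about $x_z$.

As in [1], we assume that $\mathcal X$ is well-behaved. If $Z=1$, then $\mathcal X$ is a point and the regret is zero, so let $Z\ge2$. Put
$$
w_h=Lv_1\rho^h,\qquad r_h=v_2\rho^h/2,\qquad \alpha=Zv_1/v_2\ge2,
$$
and write $w(z)=w_h$ for a node $z$ of depth $h$.

We use two consequences of the definition. First, $\mu$ varies by at most $w(z)$ on $X_z$. Second, the centers of depth $h$ are more than $r_h$ apart, because none lies in the cell of another.

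The parent of $z$ is denoted by $p(z)$. By convention, the root is its own parent.

## III. Algorithm

Given a horizon $T$ and $\delta\in(0,1)$, let $\Lambda=\log(\sqrt e\,KT/\delta)$. The confidence radius of [1, Eq. (9)] after $n$ observations is
$$
\beta(n)=\sqrt{\frac{n+1}{n^2}\bigl(2\Lambda+\log(n+1)\bigr)},\qquad \beta(0)=\infty .
$$
For $1\le n<KT$ we have $\log(n+1)\le\Lambda$, and therefore
$$
2\Lambda/n\le\beta(n)^2\le6\Lambda/n. \tag{1}
$$

MUSIC maintains a set of active *leaves*, initially the root alone. Ties on cell boundaries are resolved by a fixed rule, so each context follows one path down the tree and belongs to one leaf.

Each node $z$ stores the number $B(z)$ and the average $\hat\mu(z)$ of the rewards it received while it was a leaf. Both are initially zero. The index of a context $x$ with leaf $z$ and parent $p=p(z)$ is
$$
\bar\mu(x)=\min\bigl\{\hat\mu(z)+\beta(B(z)),\ \hat\mu(p)+\beta(B(p))+w(p)\bigr\}+(1+\alpha)w(z). \tag{2}
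$$
While the root is active, all indices are equal, so our convention for its parent does not affect the selection.

**Algorithm 1 (MUSIC [1]).** In each round $t=1,\dots,T$:

1. Select $S_t\in\mathcal S_t$ maximizing $\sum_{a\in S}\bar\mu(x_{t,a})$.
2. Add each observed reward to the statistics of the leaf of its context.
3. Split every selected leaf $z$ that now has $\beta(B(z))\le w(z)$, replacing it by its children.

Thus, at the start of every round, all counts are below $KT$, and
$$
\beta(B(z))>w(z)\ \text{ for every leaf } z,\qquad \beta(B(z))\le w(z)\ \text{ for every split node } z. \tag{3}
$$

## IV. Theoretical Performance Analysis

### A. Main Results

Let $c=K(6\alpha+2)(v_1/v_2)L$, and let $\bar D$ be the approximate-optimality dimension for the function $r\mapsto cr$. Its definition and all proofs are in the Appendix.

**Theorem 1 ([1, Theorem 1]).** *Let $D_1>\bar D$. There is a constant $Q>0$, independent of $T$ and $\delta$, with the following property. Let $\delta\in(0,1)$, $v_3=K\sqrt e/(Lv_1\delta)$, $T>e/v_3$ and $\ell=\log(Tv_3)$. Then, with probability at least $1-\delta$,*
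$$
\begin{aligned}
R(T)\le{}& C_0\,T^{\frac{D_1-1}{D_1+2}}\,\ell^{\frac{D_1+2}{D_1-1}}
+C_1\log\!\bigl(v_3T^{1+\frac1{D_1+2}}\bigr)\,\ell^{-\frac{D_1+1}{D_1+2}}\,T^{1-\frac1{D_1+2}}\\
&+C_2\,T^{1-\frac1{D_1+2}}\,\ell^{\frac1{D_1+2}},
\end{aligned} \tag{4}
$$
*where*
$$
C_0=\frac{3QK(6\alpha+2)Lv_1v_2^{-D_1}}{\rho^{-1}-1},\qquad
C_1=\frac{4QK(6\alpha+2)v_2^{-D_1}}{Lv_1(\rho^{-1}-1)},\qquad
C_2=K(6\alpha+2)Lv_1 .
$$

We prove (4) with its first term deleted. This also covers $D_1=1$, where that term is undefined. As in [1], for a given $D_1$ and arrival sequence, $Q$ depends only on $\mathcal X$ with its tree, on $\mu$, and on $c$.

Theorem 1 follows from a more explicit statement. Let $M_h$ be the packing number of the approximately optimal contexts at scale $r_h$ (Appendix A), and put
$$
\kappa=K(3\alpha+1),\qquad \Gamma=(Z+1)\Bigl(1+\frac{6\Lambda}{\rho^2w_0^2}\Bigr).
$$

**Theorem 2.** *Let $D_1>\bar D$ and $s=D_1+2$. Then $\Sigma=\sum_{h\ge0}M_h\rho^{hD_1}$ is finite. For all $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
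$$
\sum_{t=1}^T\Delta_t^{s}\le(\kappa w_0)^s\,\Sigma\,\Gamma
\qquad\text{and}\qquad
R(T)\le\kappa w_0\,(\Sigma\,\Gamma)^{1/s}\,T^{1-1/s}. \tag{5}
$$

### B. Constants and Finitely Many Contexts

Theorem 1 asserts only the existence of $Q$. The proof in [1] takes a uniform packing constant for it, whereas ours takes a multiple of $\Sigma$. The next result, which is not needed for either theorem, gives a bound in terms of a uniform packing constant as well.

**Corollary 1.** *Suppose that either (i) $M_h\le Q_0\rho^{-hD_0}$ for all $h$, where $D_0\ge0$, or (ii) at most $Q_0$ distinct contexts arrive, and $D_0=0$. Then, with probability at least $1-\delta$,*
$$
R(T)\le2\kappa w_0\Bigl(\frac{Q_0\Gamma}{1-\rho^2}\Bigr)^{\frac1{D_0+2}}T^{1-\frac1{D_0+2}} .
$$

For finitely many contexts and fixed $\delta$, this is $O(\sqrt{T\log T})$. It implies the rate $\tilde O(T^{1/2+\epsilon})$ of [1, Corollary 1].

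## V. Conclusion

Each round of MUSIC can be charged to an approximately optimal node. A node of depth $h$ receives $O(\rho^{-2h}\log(T/\delta))$ rounds, each with gap $O(\rho^h)$. Its contribution to $\sum_t\Delta_t^{D_1+2}$ is therefore $O(\rho^{hD_1}\log(T/\delta))$. For $D_1>\bar D$ these contributions are summable over the whole tree, so no cutoff is needed.

## Appendix

### A. Approximate-Optimality Dimension

*Definition 2 ([1, Definition 3]):* For $\varepsilon>0$, let $\mathcal X_\varepsilon$ be the set of points that occur as a coordinate of some tuple $(y_1,\dots,y_{K_t})\in\mathcal X^{K_t}$, for some $t\ge1$, such that
$$
\mathrm{opt}_t-\sum_k\mu(y_k)\le\varepsilon .
$$
Let $M(E,r)$ be the largest size of a subset of $E$ with pairwise distances at least $r$. Then
$$
\bar D=\max\Bigl\{0,\ \limsup_{r\to0}\frac{\log M(\mathcal X_{cr},r)}{\log(1/r)}\Bigr\}.
$$

We set $M_h=M(\mathcal X_{cr_h},r_h)$. This number is positive because optimal contexts belong to $\mathcal X_{cr_h}$, and finite by compactness. It does not depend on $T$ or $\delta$. Note that $cr_h=\kappa w_h$.

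### B. Technical Lemmas Used in the Proofs

We use Hoeffding's lemma [13]: if $\eta$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma 1.** *The following event $\mathcal F$ has probability at least $1-\delta$. At the start of every round $t\le T$, for every node $z$ and every $y\in X_z$,*
$$
|\hat\mu(z)-\mu(y)|\le\beta(B(z))+w(z). \tag{6}
$$

*Proof:* Number the at most $KT$ observations by round, and by channel within a round. Let $z_i$ be the leaf that receives observation $i$, and let $\eta_i$ be its reward minus its mean.

Fix an observation number $j$ and an integer $1\le n<KT$. Put $\epsilon_i=1$ for the first $n$ indices $i\ge j$ with $z_i=z_j$, or for all of them if there are fewer. Put $\epsilon_i=0$ otherwise, and let $W_{j,n}=\sum_i\epsilon_i\eta_i$.

Each $\epsilon_i$ is determined before reward $i$ is drawn. Successive conditioning and Hoeffding's lemma give
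$$
\mathbb E\exp\Bigl(\lambda W_{j,n}-\frac{\lambda^2}{8}\sum_i\epsilon_i\Bigr)\le1 .
$$
Since $\sum_i\epsilon_i\le n$, Markov's inequality with $\lambda=\pm4\beta(n)$, followed by (1), yields
$$
\mathbb P\bigl(|W_{j,n}|>n\beta(n)\bigr)\le2e^{-2n\beta(n)^2}\le2e^{-4\Lambda}\le\delta/(KT)^2 .
$$
So with probability at least $1-\delta$, we have $|W_{j,n}|\le n\beta(n)$ for all pairs $(j,n)$.

Suppose that $z$ has received $n\ge1$ observations, the first of which has number $j$. Then $\hat\mu(z)$ equals $W_{j,n}/n$ plus an average of values of $\mu$ on $X_z$. This gives (6). For $n=0$, the right side of (6) is infinite. ∎

**Lemma 2.** *Assume $\mathcal F$. Let $z_1,\dots,z_{K_t}$ be the leaves of the contexts selected in round $t$, and let $h$ be the smallest depth among their parents. Then*
$$
\mathrm{opt}_t-\sum_k\mu(y_k)\le\kappa w_h\qquad\text{for every choice of } y_k\in X_{p(z_k)}. \tag{7}
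$$

*Proof:* If the root is active, the left side is a sum of $K_t$ differences of values of $\mu$, so it is at most $Kw_0\le\kappa w_0$.

Otherwise, let $x$ be any context, $z$ its leaf, $p=p(z)$ and $y\in X_p$. Since $x\in X_z\subseteq X_p$, inequality (6) shows that both entries of the minimum in (2) are at least $\mu(x)-w(z)$. Since $p$ has been split, (3) and (6) show that the second entry is at most $\mu(y)+4w(p)$. Hence
$$
\mu(x)\le\bar\mu(x)\le\mu(y)+(\alpha+5)w(p).
$$
As $S_t$ maximizes the sum of the indices,
$$
\mathrm{opt}_t\le\sum_{a\in S_t}\bar\mu(x_{t,a})\le\sum_k\mu(y_k)+K(\alpha+5)w_h .
$$
Finally, $K(\alpha+5)\le\kappa$ because $\alpha\ge2$. ∎

### C. Proof of Theorem 2

Choose $D'\in(\bar D,D_1)$. By Definition 2, $M_h\le r_h^{-D'}$ for all large $h$, so $\Sigma<\infty$.

Assume $\mathcal F$. Charge each round to a shallowest node among the parents of its selected leaves. Consider a round $t$ charged to a node of depth $h$, and apply (7) twice.

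- Taking the $y_k$ to be the selected contexts gives $\Delta_t\le\kappa w_h$.
- Taking the $y_k$ to be the centers of the parents shows that the center of the charged node lies in $\mathcal X_{\kappa w_h}=\mathcal X_{cr_h}$. Centers of depth $h$ are more than $r_h$ apart, so at most $M_h$ nodes of depth $h$ are ever charged.

Next we count the rounds charged to one node. When a leaf $z$ is selected, (1) and (3) give $B(z)\le6\Lambda/w(z)^2$, and the integer $B(z)$ then increases. So $z$ is selected in at most $1+6\Lambda/w(z)^2$ rounds. A node of depth $h$ is the parent of at most $Z+1$ nodes $z$ (the root is also its own parent), and each has $w(z)\ge\rho w_h$. It is therefore charged at most $\Gamma\rho^{-2h}$ rounds.

Multiplying these three bounds and summing over all depths,
$$
\sum_{t=1}^T\Delta_t^s\le\sum_{h\ge0}M_h\cdot\Gamma\rho^{-2h}\cdot(\kappa w_0\rho^h)^{s}=(\kappa w_0)^s\,\Sigma\,\Gamma .
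$$
Hölder's inequality, $R(T)\le T^{1-1/s}\bigl(\sum_t\Delta_t^s\bigr)^{1/s}$, gives the second bound in (5). ∎

### D. Proof of Theorem 1

It remains to write (5) in the notation of (4). Put
$$
G=7(Z+1)\rho^{-2}(1+c^2)\,\Sigma,\qquad Q=Gv_2^{D_1}(\rho^{-1}-1)/8 .
$$
Then $C_1=\kappa G/w_0$ and $C_2=2\kappa w_0$.

Since $\ell>1$ and $w_0\le c$, both $w_0^2$ and $\Lambda=\ell+\log w_0$ are at most $(1+c^2)\ell$. Thus $\Sigma\Gamma\le G\ell/w_0^2$. Using $b^{1/s}\le1+b$ with $b=G/w_0^2$ in (5), we obtain
$$
R(T)\le\kappa w_0\bigl(1+G/w_0^2\bigr)\ell^{1/s}T^{1-1/s}\le(C_1+C_2)\,\ell^{1/s}T^{1-1/s}.
$$
Because $\log(v_3T^{1+1/s})\ge\ell$, this is at most the sum of the last two terms of (4). ∎

### E. Proof of Corollary 1

Assume $\mathcal F$, charge the rounds as in Appendix C, and let $s=D_0+2$. In both cases, at most $Q_0\rho^{-hD_0}$ nodes of depth $h$ are charged. In case (ii), this holds because each charged node lies on the path of a context that has arrived.

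Summing over depths, at most $E\rho^{-hs}$ rounds are charged at depths up to $h$, where $E=Q_0\Gamma/(1-\rho^2)$. List the rounds in nondecreasing order of charged depth. If the $j$th round has depth $h$, then $j\le E\rho^{-hs}$, so its gap is at most $\kappa w_0(E/j)^{1/s}$. The claim follows from $\sum_{j\le T}j^{-1/s}\le2T^{1-1/s}$, which holds for $s\ge2$. ∎
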